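# A SQUARE-ROOT-LOGARITHM LAW FOR THE SUPPORT OF RADIAL BASIS FUNCTIONS WITH SEPARATED CENTERS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A compactly supported radial basis function saves computation only if its support covers few centers. We study how small the support can be. We consider linear combinations of translates of one radial function on the $d$-dimensional torus, with support radius at most $k$ times the minimal distance between centers. For $d\ge3$, no choice of function, centers and coefficients approximates a nonzero constant with relative $L_2$ error below $\exp(-Ck^2)$. Conversely, an explicit positive definite function on a grid of spacing $h$ approximates functions of Sobolev smoothness $m$ with error $O(h^m+\exp(-ck^2))$. In the periodic white noise problem, $k$ of order $\sqrt{\log n}$ is therefore necessary and sufficient for an estimator of this form to be rate optimal. The same order allows adaptation to unknown smoothness up to a prescribed bound. For $d=2$ the exponents in the lower and upper bounds are $k^2\log k$ and $k^2\sqrt{\log k}$. The lower bound rests on an estimate for repeated distances in separated point sets.

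*Key words and phrases:* Compact support, distinct distances, nonparametric estimation, radial basis functions, rate of convergence, trade-off principle.

## 1. Introduction

Many methods in function approximation and machine learning return a function of the form

$$u(x)=\sum_{j=1}^N c_j\Phi(x-x_j),\qquad x\in R^d, \tag{1.1}$$

where $\Phi(x)=\phi(|x|)$ is a radial basis function (RBF) and the $x_j$ are called centers. Interpolation and RBF networks have this form by design. The method of regularization with a positive definite $\Phi$ has it by the representer theorem (Kimeldorf and Wahba (1971)).

Compactly supported RBF's, reviewed in Buhmann (2003), were introduced to make the associated matrices sparse. Suppose that $\Phi$ vanishes outside a ball of radius $\sigma$ and that the centers are at least $h$ apart. The cost is governed by the ratio $k=\sigma/h$. For $k\ge1$, each row of the matrix $(\Phi(x_i-x_j))$ has $O(k^d)$ nonzero entries, and for quasi-uniform centers $k^d$ is the order of the number of centers within one support radius.

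Lin and Yuan (2006) proved that regularization with the common compactly supported RBF's is rate optimal in a periodic white noise problem, and asked how the computational advantage of these functions can be exploited. Their support radius does not shrink, so the matrices are not asymptotically sparse. Xiang, Dai, Genton and Wang (2026) preserve the optimal rate with generalized Wendland functions of shrinking support, but $k$ still grows as a power of the sample size.

At the other extreme, the trade-off principle (Schaback (1997)) holds that convergence is lost when $k$ stays bounded. Wu (1997) proved a version of this for all compactly supported radial functions in dimension $d\ge2$. His result is qualitative and concerns grids. The best constructions known to us need $k$ of order $\log(1/\varepsilon)$ for accuracy $\varepsilon$. We show that, among all radial functions and all separated sets of centers, the correct order is $\sqrt{\log(1/\varepsilon)}$ when $d\ge3$. When $d=2$ this holds up to iterated logarithms.

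Like Lin and Yuan, we work with periodic functions. Let $d\ge2$, and let $\|\cdot\|$ be the $L_2$ norm on the torus $R^d/Z^d$. The periodization of $\Phi$ is $\Phi_0(x)=\sum_{z\in Z^d}\Phi(x+z)$. A set $X=\{x_1,\dots,x_N\}$ is *$h$-separated* if $|x_i-x_j+z|\ge h$ for all $z\in Z^d$, except when $i=j$ and $z=0$. Write $S(\Phi,X)$ for the real span of the functions $\Phi_0(\cdot-x_j)$.

For $k\ge1$, let $\mathcal S_k$ be the union of the spaces $S(\Phi,X)$ over all $h>0$, all $h$-separated $X$, and all real, square integrable, radial $\Phi$ that vanish for $|x|>kh$. Positive definiteness and smoothness are not required.

Section 2 reviews the available functions and introduces a new class. Section 3 gives the lower and upper bounds and their statistical consequences. Section 4 treats unknown smoothness, and Section 5 discusses the scope of the results. Proofs are collected in the Appendix.

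The Fourier transform is $\tilde\Phi(\omega)=\int\Phi(x)e^{-2\pi i x\cdot\omega}dx$. The Fourier coefficients of a periodic $f$ are $\theta_\ell(f)$, $\ell\in Z^d$, and $\|f\|_m^2=\sum_\ell(1+|\ell|^2)^m|\theta_\ell(f)|^2$. The positive constants $c$ and $C$ may change from line to line, and $a\asymp b$ means $c\le a/b\le C$. For $t\ge1$ we put

$$L(t)=\begin{cases}1 & \text{if } d\ge3,\\ \log(et) & \text{if } d=2.\end{cases}$$

## 2. Radial Basis Functions with Small Support

The source of error is easiest to see on a grid. Let $1/h$ be an integer, let $X_h$ be the grid $hZ^d$ on the torus, and write $\Phi=\Psi(\cdot/h)$, where $\Psi$ has support radius $k$. If $\tilde\Psi(0)\ne0$, Parseval's identity gives

$$\min_{u\in S(\Phi,X_h)}\|1-u\|^2=\frac{\sum_{j\in Z^d,\,j\ne0}\tilde\Psi(j)^2}{\sum_{j\in Z^d}\tilde\Psi(j)^2}. \tag{2.1}$$

This saturation error does not decrease with $h$. It vanishes only under the Strang–Fix condition that $\tilde\Psi(j)=0$ for all $j\neq0$, which is what Wu (1997) excluded.

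### 2.1. Functions of fixed shape

The Wendland, Buhmann and product functions analyzed by Lin and Yuan (2006) have Fourier transforms of exact order $(1+|\omega|)^{-2\tau}$ for some $\tau>d/2$. When such a function is dilated to radius $k$, the square root of (2.1) is of order $k^{-2\tau}$. Thus $k$ must be a power of $1/\varepsilon$.

### 2.2. Truncated Gaussians and Kaiser–Bessel functions

It helps to let the shape depend on $k$. In the approximate approximations of Maz'ya and Schmidt (2007), the Gaussian $e^{-|x|^2/D}$ has saturation error about $e^{-\pi^2D}$. Truncation at radius $k$ adds about $e^{-k^2/D}$, and balancing the two gives about $e^{-\pi k}$.

The Kaiser–Bessel functions used in tomography (Lewitt (1990)) also give an exponent linear in $k$. Matej and Lewitt (1996) tuned them so that a zero of $\tilde\Psi$ falls on the nearest nonzero frequencies in (2.1). Nilchian, Ward, Vonesch and Unser (2015) optimized the saturation error within this family.

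### 2.3. Functions that vanish on many lattice spheres

We carry the idea of placing zeros much further. There are about $B^{d/2}$ points of $Z^d$ with $0<|j|^2\le B$, but they lie on at most $B$ spheres, and a radial function needs only one zero for each sphere.

Let $\mathcal N$ be the set of all positive integers if $d\ge3$, and the set of positive integers that are sums of two squares if $d=2$. For $B>1$ and positive integers $q$ and $J$, define $\Psi$ by $\tilde\Psi(\omega)=g(|\omega|)$, where

$$g(t)=\prod_{v\in\mathcal N,\ v\le B}\Big(1-\frac{t^2}{v}\Big)^{2q}\cdot\left\{\frac{\sin(\pi t/\sqrt B)}{\pi t/\sqrt B}\right\}^{2J}. \tag{2.2}$$

For $J$ large enough, $\Psi$ is continuous and positive definite, with support radius at most $J/\sqrt B$. When $d\ge3$ we take $J$ to be a large multiple of $B$. The radius is then of order $\sqrt B$, while the remaining terms of (2.1) are of size $e^{-cB}$.

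## 3. Rates of Convergence under a Support Constraint

The construction works because the frequencies of a grid lie on few spheres. For a lower bound we must show that no separated set, with any coefficients, has its spectrum concentrated near substantially fewer spheres. To measure such concentration, define

$$G_{a,T}(x,y)=E\exp\Big\{-\frac\pi2\big(T^2|x-Oy|^2+a^{-2}|x+Oy|^2\big)\Big\},\qquad a,T\ge1,$$

where $O$ is uniformly distributed on the orthogonal group. This kernel detects pairs of vectors of length up to about $a$ whose lengths agree to within about $1/T$.

**Proposition 1.** *Let $d\ge2$. Let $\gamma$ and $\nu$ be nonnegative measures on $R^d$ that give mass at most $b$ to every ball of radius one, and suppose that*

$$\int\varphi\,d\gamma=\int\tilde\varphi\,d\nu\quad\text{for all Schwartz functions }\varphi. \tag{3.1}$$

*Then, for $K=2,4,8,\dots$,*

$$\iint G_{K,K}(x,y)\,d\gamma(x)\,d\gamma(y)\le Cb^2L(K),$$

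*where $C$ depends only on $d$.*

This leads to our main result, which says that every function in $\mathcal S_k$ has a definite share of its energy at high frequencies.

**Theorem 1.** *Let $d\ge2$ and $k\ge1$. Let $X$ be $h$-separated, and let $\Phi$ be a real, square integrable, radial function that vanishes for $|x|>kh$. Then every $u\in S(\Phi,X)$ satisfies*

$$\sum_{|\ell|\ge k/h}|\theta_\ell(u)|^2\ \ge\ e^{-Ck^2L(k)}\,\|u\|^2, \tag{3.2}$$

*where $C$ depends only on $d$. Consequently, for every trigonometric polynomial $f$ with frequencies $|\ell|<k/h$,*

$$\inf_{u\in S(\Phi,X)}\|f-u\|^2\ \ge\ e^{-Ck^2L(k)}\,\|f\|^2. \tag{3.3}$$

Adding an intercept to (1.1) does not remove the obstruction, since (3.3) applies to $f$ minus any constant. The functions (2.2) show that the exponent has the correct order when $d\ge3$.

**Theorem 2.** *Let $d\ge2$ and $m_0>0$. There are $k_0\ge1$ and $c_0>0$, depending only on $d$ and $m_0$, with the following property. For each $k\ge k_0$ there is a continuous positive definite function $\Psi$ of the form (2.2), vanishing for $|x|>k$, such that for all positive integers $1/h$, all $0<m\le m_0$, and $\Phi=\Psi(\cdot/h)$,*

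$$\min_{u\in S(\Phi,X_h)}\|f-u\|\le C\Big(h^m+e^{-c_0k^2\sqrt{L(k)}}\Big)\|f\|_m. \tag{3.4}$$

*The space $S(\Phi,X_h)$ has dimension $h^{-d}$, and interpolation on $X_h$ from this space is uniquely solvable. If also $m>d/2$, the interpolant of $f$ satisfies the bound in (3.4). The constant $C$ depends only on $d$, $m$ and $m_0$.*

Thus RBF interpolation at $N$ grid points can attain the optimal order $N^{-m/d}$ with $O((\log N)^{d/2})$ nonzero entries in each row of the kernel matrix.

Now consider the white noise model on the torus,

$$dY(x)=f(x)\,dx+n^{-1/2}\,dW(x),\qquad f\in H^m(Q)=\{f:\|f\|_m^2\le Q\}. \tag{3.5}$$

Its minimax risk under squared $L_2$ loss is of order $n^{-2m/(2m+d)}$ (Pinsker (1980)). Define

$$\mathcal R_n(k)=\inf_{\hat f}\ \sup_{f\in H^m(Q)}E\|\hat f-f\|^2,$$

where the infimum is over estimators with values in $\mathcal S_k$. The function $\Phi$, its scale, the centers and the coefficients may all depend on the data.

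**Theorem 3.** *Let $d\ge2$, $m>0$ and $Q>0$. For all $n\ge1$ and $k\ge1$,*

$$c\Big(n^{-\frac{2m}{2m+d}}+e^{-Ck^2L(k)}\Big)\le\mathcal R_n(k)\le C\Big(n^{-\frac{2m}{2m+d}}+e^{-ck^2\sqrt{L(k)}}\Big),$$

*with constants depending only on $d$, $m$ and $Q$. In particular, there are $a_1,a_2>0$ for which the following hold.*

1. *If $d\ge3$, then $\mathcal R_n(k_n)\asymp n^{-2m/(2m+d)}$ requires $k_n\ge a_1\sqrt{\log n}$ for large $n$, and holds when $k_n\ge a_2\sqrt{\log n}$.*
2. *If $d=2$, the same is true with the thresholds $a_1\sqrt{\log n}\,(\log\log n)^{-1/2}$ and $a_2\sqrt{\log n}\,(\log\log n)^{-1/4}$.*

The exponential term in the lower bound is deterministic. It therefore also bounds the $L_2$ risk in regression, whatever fitting criterion, penalty and tuning rule are used.

The upper bound has a regression counterpart as well. Suppose that there are $n$ independent design points with density at most $\bar p$, and independent errors of variance $v$. Least squares on $S(\Phi,X_h)$ then has expected mean squared error at the design points at most $\bar p\min_u\|f-u\|^2+vh^{-d}/n$. Its design matrix has at most $(2k+1)^d$ nonzero entries in each row.

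## 4. Adaptive Tuning

The best spacing $h$ depends on $m$, which is usually unknown. Following Lin and Yuan (2006), we tune by Mallows' $C_p$. Here the spacing serves as the smoothing parameter, and no further penalty is needed.

Fix $m_0$, and let $k_n$ be the smallest $k\ge k_0$ with $c_0k^2\sqrt{L(k)}\ge\log n$. This has the order of the sufficient threshold in Theorem 3. Take $\Psi$ from Theorem 2. For $j\ge0$ with $N_j=2^{jd}\le n$, let $\hat f_j$ be the least squares (projection) estimator on $S(\Psi(\cdot/h),X_h)$ with $h=2^{-j}$. Then

$$-\|\hat f_j\|^2+\frac{2N_j}{n} \tag{4.1}$$

is an unbiased estimator of $E\|\hat f_j-f\|^2-\|f\|^2$.

**Theorem 4.** *In model (3.5) with $d\ge2$, let $j^*$ minimize (4.1). Then $\hat f_{j^*}\in\mathcal S_{k_n}$, and for every $0<m\le m_0$ and $Q>0$,*

$$\sup_{f\in H^m(Q)}E\|\hat f_{j^*}-f\|^2\asymp n^{-\frac{2m}{2m+d}}.$$

## 5. Discussion

Theorem 1 measures the price of radial symmetry. Tensor products of B-splines reproduce constants with bounded $k$, but they are not radial when $d\ge2$. The multilevel method of Floater and Iske (1996), analyzed by Wendland (2010), avoids the bound in another way, by combining a growing number of scales.

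Proposition 1 is related to the distinct distances problem of Erdős (1946). Take $N$ points of $R^d$ that are at least one unit apart and lie in a ball of radius $K\in\{2,4,8,\dots\}$. The measures

$$\gamma=\frac1N\sum_{i,j}\delta_{x_i-x_j},\qquad d\nu=\frac1N\Big|\sum_je^{-2\pi i\xi\cdot x_j}\Big|^2d\xi$$

satisfy the hypotheses, by the argument in Step 1 of the proof of Theorem 1. By (A.1) below, $G_{K,K}(x,y)\ge cK^{2-2d}$ when $|x|=|y|\le2K$. Hence at most $CN^2K^{2d-2}L(K)$ quadruples have $|x_i-x_j|=|x_{i'}-x_{j'}|$.

If $N\asymp K^d$, the Cauchy–Schwarz inequality now gives at least $cN^{2/d}/L(N)$ distinct distances. For $d=2$ this is a special case of the theorem of Guth and Katz (2015). For $d\ge3$ it is the conjectured order, within this class of well-distributed sets. The earlier bounds known to us for that class (Solymosi and Tóth (2006)) have smaller exponents, but we claim no priority for this by-product.

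Several ideas behind Proposition 1 have precedents. Averaging over rotations to count equal distances goes back to Mattila (1987) and Elekes and Sharir (2011). Guth, Solomon and Wang (2019) treated approximately equal distances in well-spaced planar sets, with an arbitrarily small power loss, by Fourier analysis and induction on scales. Their argument suggested ours. For lattices, related bootstrapping through Poisson summation appears in Iosevich, Sawyer and Seeger (2002), and the contrast between $d=2$ and $d\ge3$ parallels that in Eskin, Margulis and Mozes (1998).

Some questions remain open. In the plane our exponents differ by a factor $\sqrt{\log k}$, which mirrors the gap between the Guth–Katz bound and the grid example. Our lower bound does not treat domains with boundary, and it weakens when centers cluster, because $k$ is defined through the minimal distance. Our upper bounds use centers on a grid and, with noise, fewer centers than observations. They make no claim about regularization with a center at every noisy observation. We have not studied conditioning or optimized the constants.

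## Appendix

**Proof of Proposition 1.** Write $r=|x|$ and $r'=|y|$. Let $\psi(z)=Ee^{-z(1-\vartheta_1)}$, where $\vartheta$ is uniform on the unit sphere. Expanding the squares gives

$$G_{a,T}(x,y)=\exp\Big\{-\frac\pi2\big[T^2(r-r')^2+a^{-2}(r+r')^2\big]\Big\}\,\psi\big(\pi(T^2-a^{-2})rr'\big). \tag{A.1}$$

On $[0,\infty)$, $\psi$ is positive, decreasing and at most one. The density of $1-\vartheta_1$ is proportional to $\{s(2-s)\}^{(d-3)/2}$ on $(0,2)$. By Laplace's method, $z^{(d-1)/2}\psi(z)=\kappa+O(1/z)$ for some $\kappa>0$. Thus

$$\psi(z)\le(1+C/z')\,(z'/z)^{(d-1)/2}\,\psi(z'),\qquad z\ge z'\ge1.$$

Let $a\ge1$ and $T\ge K\ge2$. We have $\pi(K^2-a^{-2})\ge K^2$ and $(K^2-a^{-2})/(T^2-a^{-2})\le K^2/T^2$, and the exponential in (A.1) is nonincreasing in $T$. Therefore

$$G_{a,T}(x,y)\le(1+CK^{-2})(K/T)^{d-1}G_{a,K}(x,y)\qquad\text{if } r,r'\ge1. \tag{A.2}$$

For $\mu=\gamma$ or $\mu=\nu$, put $\mathcal E_\mu(a,T)=\iint G_{a,T}\,d\mu\,d\mu$. Since $G_{a,T}\le e^{-(r-r')^2}$, the region $\min(r,r')<1$ contributes at most $Cb^2$. Since $\mu$ is nonnegative, (A.2) gives

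$$\mathcal E_\mu(a,2K)\le Cb^2+\alpha_K\,\mathcal E_\mu(a,K),\qquad \alpha_K=(1+CK^{-2})2^{1-d}. \tag{A.3}$$

For fixed $O$, the map $(x,y)\mapsto(x-Oy,\,x+Oy)/\sqrt2$ is orthogonal on $R^{2d}$. The Gaussian in the definition of $G_{a,T}$ therefore has Fourier transform

$$(a/T)^d\exp\Big\{-\frac\pi2\big(T^{-2}|\xi-O\eta|^2+a^2|\xi+O\eta|^2\big)\Big\}.$$

As $-O$ has the same law as $O$, we get $\tilde G_{a,T}=(a/T)^dG_{T,a}$. Identity (3.1) extends to the product measures, and $G_{a,T}$ is a Schwartz function, so

$$\mathcal E_\gamma(a,T)=(a/T)^d\,\mathcal E_\nu(T,a). \tag{A.4}$$

Using (A.4) and (A.3) alternately,

$$\begin{aligned}\mathcal E_\gamma(2K,2K)=\mathcal E_\nu(2K,2K)&\le Cb^2+\alpha_K\,\mathcal E_\nu(2K,K)\\&=Cb^2+2^d\alpha_K\,\mathcal E_\gamma(K,2K)\\&\le Cb^2+(1+CK^{-2})^2\,2^{2-d}\,\mathcal E_\gamma(K,K).\end{aligned}$$

Gaussian decay gives $\mathcal E_\gamma(2,2)\le Cb^2$, and the product $\prod_j(1+C4^{-j})^2$ converges. Iteration yields $\mathcal E_\gamma(2^j,2^j)\le Cb^2\sum_{i=0}^{j-1}2^{(2-d)i}\le Cb^2L(2^j)$. ∎

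**Proof of Theorem 1.** Constants in this proof depend only on $d$. Let $u=\sum_jc_j\Phi_0(\cdot-x_j)$. We may assume that $u\ne0$ and $\sum c_j^2=1$.

*Step 1: two measures.* Define

$$\gamma=\sum_{i,j}\sum_{z\in Z^d}c_ic_j\,\delta_{(x_i-x_j+z)/h},\qquad \nu=h^d\sum_{\ell\in Z^d}\Big|\sum_jc_je^{-2\pi i\ell\cdot x_j}\Big|^2\delta_{h\ell}.$$

Poisson summation gives (3.1). The measure $\nu$ is nonnegative, while $\gamma$ may be signed. By separation, $\gamma=\delta_0+\gamma'$ with $\gamma'$ supported in $\{|x|\ge1\}$.

Fix a unit ball. For each $i$, at most $C$ pairs $(j,z)$ place an atom of $\gamma$ in it, and the same holds with $i$ and $j$ exchanged. Since $2|c_ic_j|\le c_i^2+c_j^2$, the sum of $|c_ic_j|$ over these atoms is at most $C$.

We also need bounds of Ingham type for $\nu$. Choose a smooth $\varphi$ supported in $\{|x|<1\}$, with $\tilde\varphi\ge0$ everywhere and $\tilde\varphi\ge1$ on the unit ball. A multiple of the convolution square of a narrow even bump will do. Applying (3.1) to $\varphi(x)e^{2\pi ix\cdot\xi}$ gives $\int\tilde\varphi(\eta-\xi)\,d\nu(\eta)=\varphi(0)>0$ for every $\xi$. This proves the first of the bounds

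$$\nu\{\eta:|\eta-\xi|\le1\}\le C,\qquad \nu\{\eta:|\eta-\xi|\le\rho_0\}\ge c. \tag{A.5}$$

The second follows, for a large constant $\rho_0$, from the same identity, the first bound and the rapid decay of $\tilde\varphi$.

Let $\gamma^+$ and $\nu^+$ be the measures obtained with $|c_j|$ in place of $c_j$. The same arguments show that they satisfy the hypotheses of Proposition 1 with $b=C$. Moreover $|\gamma'|\le\gamma^+$.

*Step 2: the spectrum is not concentrated near few spheres.* Let $K\ge2$ be a power of two, let $R=KL(K)$, and let $T\ge R$. Put $w_K(\xi)=K^de^{-\pi K^2|\xi|^2}$, and let $F(t)$ be the average of $\nu*w_K$ over the sphere $|\xi|=t$. By (3.1),

$$(\nu*w_K)(\xi)=1+\int e^{-\pi|x|^2/K^2}e^{2\pi ix\cdot\xi}\,d\gamma'(x).$$

Thus $F(|\xi|)-1$ is the Fourier transform of the rotational average of the finite measure $e^{-\pi|x|^2/K^2}\gamma'$. With $s^2=(T^2-K^{-2})/2$, we have

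$$G_{K,T}(x,y)=e^{-\pi(|x|^2+|y|^2)/K^2}\,Ee^{-\pi s^2|x-Oy|^2}.$$

Fourier inversion of the last Gaussian, followed by (A.2) and Proposition 1 for $\gamma^+$, gives

$$s^{-d}\int\{F(|\xi|)-1\}^2e^{-\pi|\xi|^2/s^2}d\xi=\iint G_{K,T}\,d\gamma'\,d\gamma'\le C(K/T)^{d-1}L(K).$$

Since $s\asymp T$, $T\ge K$ and $d\ge2$, it follows that

$$\int_{T/2}^{3T}\{F(t)-1\}^2dt\le CT(K/T)^{d-1}L(K)\le CR.$$

Let $Z$ be a Borel subset of $[T,T+R]$. Let $Z^+\subset[T/2,3T]$ be its $1/K$-neighborhood, with Lebesgue measure $|Z^+|$. The function $w_K$ has a fixed positive mass in the ball of radius $1/K$. Hence, by the Cauchy–Schwarz inequality,

$$\nu\{|\xi|\in Z\}\le C\int_{Z^+}F(t)\,t^{d-1}dt\le CT^{d-1}\big(|Z^+|+\sqrt{R\,|Z^+|}\big). \tag{A.6}$$

On the other hand, if $R\ge4\rho_0$, integrating the second bound in (A.5) over $T+\rho_0\le|\xi|\le T+R-\rho_0$ gives

$$\nu\{T\le|\xi|\le T+R\}\ge cT^{d-1}R. \tag{A.7}$$

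*Step 3: $\tilde\Phi$ is very small only near few spheres.* This is a standard argument of Remez type. Let $g(t)=\tilde\Phi(t\omega_0/h)$, where $\omega_0$ is a unit vector. The function $g$ is real and even on the line, tends to zero at infinity, and is entire of exponential type at most $2\pi k$. Let $M=\max|g|=|g(t_*)|$, with $t_*\ge0$. Bernstein's inequality gives $|g^{(i)}|\le(2\pi k)^iM$ for all $i$.

Choose $T=\max(t_*,R)$, so that all of $[T,T+R]$ is within $2R$ of $t_*$. Put $p=\lceil70kR\rceil$. Suppose that $t_0<\dots<t_p$ lie in $[T,T+R]$ and have gaps at least $1/K$. Lagrange's interpolation formula with remainder, evaluated at $t_*$, gives

$$M\le\max_i|g(t_i)|\sum_{i=0}^p\frac{(2RK)^p}{i!\,(p-i)!}+M\frac{(4\pi kR)^{p+1}}{(p+1)!}\le\Big(\frac Kk\Big)^p\max_i|g(t_i)|+\frac M2.$$

Here we used $p!\ge(p/e)^p$ and $8\pi e<70$. Therefore the set

$$Z=\big\{t\in[T,T+R]:\ |g(t)|<\tfrac12M(k/K)^p\big\}$$

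contains no $p+1$ points at mutual distances at least $1/K$. It is covered by $p$ intervals of length $2/K$, and so $|Z^+|\le4p/K\le284\,Rk/K$.

*Step 4: conclusion.* Let $K$ be the power of two in $[Ak,2Ak)$. Choose $A\ge\max(2,4\rho_0)$, depending only on $d$, so large that the right side of (A.6) is at most half the right side of (A.7). Since $T\ge R\ge k$,

$$\int_{|\xi|\ge k}g(|\xi|)^2\,d\nu\ge cM^2(2A)^{-2p}R^d,\qquad \int_{|\xi|<k}g(|\xi|)^2\,d\nu\le CM^2R^d,$$

where the second bound uses (A.5). These integrals equal $h^d\sum|\theta_\ell(u)|^2$, summed over $|\ell|\ge k/h$ and over $|\ell|<k/h$, respectively. As $p\le Ck^2L(k)$, (3.2) follows.

Finally, write $\varepsilon^2=e^{-Ck^2L(k)}$. For $f$ as in (3.3), inequality (3.2) gives $|(f,u)|\le(1-\varepsilon^2)^{1/2}\|f\|\|u\|$. Expanding $\|f-u\|^2$ and minimizing over $\|u\|$ gives $\|f-u\|^2\ge\varepsilon^2\|f\|^2$. ∎

**Proof of Theorem 2.** For $x\ge1$, the number $\mathcal N(x)$ of elements of $\mathcal N$ up to $x$ satisfies

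$$\mathcal N(x)\asymp x/\sqrt{L(x)}. \tag{A.8}$$

This is trivial for $d\ge3$, and is the theorem of Landau (1908) for $d=2$. Fix an integer $q\ge m_0/2$. Throughout, $B$ is large in terms of $d$ and $q$, and $\beta=B/\sqrt{L(B)}$. The index $v$ runs over $\mathcal N\cap[1,B]$.

*Step 1: the polynomial factor.* Put

$$P(s)=\prod_v\Big(1-\frac sv\Big),\qquad U(s)=\sum_{v\le s}\log\frac sv-s\sum_{v>s}\frac1v.$$

Bound $|1-s/v|$ by $s/v$ when $v\le s$, and by $e^{-s/v}$ when $v>s$. Each of these bounds is at least $1/e$. Hence, for $s>0$ and any $v$,

$$|P(s)|\le e^{U(s)},\qquad |P(s)|\le e\,|1-s/v|\,e^{U(s)}. \tag{A.9}$$

Let $H=\sum_v1/v$ and $H_1=\sum_{v>\sqrt B}1/v$. By (A.8) and partial summation, $H\asymp H_1\asymp(\log B)/\sqrt{L(B)}$, which tends to infinity. So $H_1\ge4$, and there is $\rho\in(0,1/4]$, depending only on $d$, with $2\rho^2H\le H_1/4$.

Put $V(s)=U(s)+2\rho^2H$. Let $w(s)=s/B$ for $s\le B$, and $w(s)=1+\log(s/B)$ for $s>B$. We claim that, for some $C_1\ge1$ depending only on $d$,

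$$V(s)\le-s\quad(1/2\le s\le\sqrt B),\qquad V(s)\le C_1\beta\,w(s)\quad(s>\sqrt B). \tag{A.10}$$

For the first bound, $s^i/i!\le e^s$ gives $\sum_{v\le s}\log(s/v)\le s$, so $V(s)\le s-sH_1+H_1/4\le-s$. For the second, (A.8) and $L(\sqrt B)\asymp L(B)$ give

$$\sum_{v\le s}\log\frac sv=\int_1^s\mathcal N(\min(x,B))\,\frac{dx}x\le C\beta\,w(s),$$

while $H\le1+\log B\le C\beta/\sqrt B\le C\beta\,w(s)$.

*Step 2: the aliasing sum.* Take $A=4qC_1$ and $J=\lceil A\beta\rceil$ in (2.2). Write $\operatorname{sinc}x=\sin(\pi x)/(\pi x)$. We have $\operatorname{sinc}^2x\le e^{-x^2}$ on $[0,1]$ and $\operatorname{sinc}^2x\le(\pi x)^{-2}$ beyond, so $\operatorname{sinc}^2\sqrt{s/B}\le e^{-w(s)}$.

Also $\operatorname{sinc}x\ge e^{-4x^2}$ on $[0,1/4]$, and $J\le2AB$. For $|\xi|\le\rho$ we have $P(|\xi|^2)\ge e^{-2\rho^2H}$, and hence $g(|\xi|)\ge e^{-A}e^{-4q\rho^2H}$. By (A.9) and (A.10), for $|\xi|\le\rho$ and $s\ge1/2$,

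$$\frac{g(\sqrt s)}{g(|\xi|)}\le Ce^{2qV(s)-Jw(s)}\le C\Lambda(s),\qquad \Lambda(s)=\begin{cases}e^{-s}&\text{if }s\le\sqrt B,\\ e^{-\beta w(s)}&\text{if }s>\sqrt B.\end{cases} \tag{A.11}$$

Apply this with $s=|\xi+j|^2\ge|j|^2/2$, where $j\in Z^d$ and $j\ne0$. If $|j|^2\le B$, then $v=|j|^2$ belongs to $\mathcal N$ and $|1-s/v|\le3|\xi|$. The second bound in (A.9) then improves (A.11) by a factor $C|\xi|^{2q}$.

The sum of $\Lambda(|\xi+j|^2)$ over $j\neq0$ is at most

$$C+CB^{d/2}e^{-\beta/\sqrt B}+CB^{d/2}e^{-\beta}\le C.$$

The three terms come from $s\le\sqrt B$, $\sqrt B<s\le B$ and $s>B$. The indices with $|j|^2>B$ have $s\ge B/2$, and contribute at most $CB^{d/2}e^{-\beta/2}\le Ce^{-\beta/4}$. Therefore

$$\sum_{j\ne0}g(|\xi+j|)\le C\big(|\xi|^{2q}+e^{-\beta/4}\big)\,g(|\xi|),\qquad|\xi|\le\rho. \tag{A.12}$$

*Step 3: the support.* The function $g(|\omega|)$ is nonnegative, and is integrable by (A.11). Thus $\Psi$ is continuous, radial and positive definite. Since $g$ is even, $g(\sqrt{\zeta\cdot\zeta})$ is an entire function of the complex vector $\zeta$. Since $|\operatorname{Im}\sqrt{\zeta\cdot\zeta}|\le|\operatorname{Im}\zeta|$, it is bounded by a polynomial in $|\zeta|$ times $\exp(2\pi J|\operatorname{Im}\zeta|/\sqrt B)$. By the Paley–Wiener–Schwartz theorem, $\Psi$ has support radius at most $J/\sqrt B\le2A\sqrt{B/L(B)}$.

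Given $k\ge k_0$, choose $B$ with $2A\sqrt{B/L(B)}=k$. If $k_0$ is large, then $B\ge k$ and

$$\beta/4=\tfrac14(k/2A)^2\sqrt{L(B)}\ge c_0k^2\sqrt{L(k)}.$$

*Step 4: approximation and interpolation.* For $\ell\in Z^d$, put $e_\ell(x)=e^{2\pi i\ell\cdot x}$ and $D_\ell=\sum_jg(|h\ell+j|)$. The zeros of $g$ beyond $\sqrt B$ are $\sqrt B>1$ apart. As $j$ runs along a coordinate axis, the numbers $|h\ell+j|$ eventually increase to infinity in steps of length at most one. Hence $D_\ell>0$. Define

$$u_\ell=D_\ell^{-1}\sum_{x\in X_h}e_\ell(x)\,\Phi_0(\cdot-x)=D_\ell^{-1}\sum_{j\in Z^d}g(|h\ell+j|)\,e_{\ell+j/h}.$$

This function equals $e_\ell$ on $X_h$, has norm at most one, and depends only on the class of $\ell$ modulo $h^{-1}Z^d$. Different classes give orthogonal functions. The assertions on dimension and solvability follow. If $f$ has summable Fourier coefficients, its interpolant is $If=\sum_\ell\theta_\ell(f)u_\ell$, which is real when $f$ is real.

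Write $f=f_1+f_2$, where $f_1$ contains the frequencies with $|h\ell|\le\rho$. These lie in different classes, so the corresponding errors $e_\ell-u_\ell$ are orthogonal. By (A.12) they satisfy $\|e_\ell-u_\ell\|\le C(|h\ell|^m+e^{-\beta/4})$. Thus

$$\|f_1-If_1\|\le C(h^m+e^{-\beta/4})\|f\|_m,\qquad\|f_2\|\le(h/\rho)^m\|f\|_m,$$

and $u=If_1$ proves (3.4).

If $m>d/2$, the sum of $|\ell|^{-2m}$ over the members of any one class with $|h\ell|>\rho$ is at most $Ch^{2m}$. The Cauchy–Schwarz inequality within each class gives $\|If_2\|\le Ch^m\|f\|_m$, which proves the bound for $If$. ∎

**Proof of Theorem 3.** The constant $f=\sqrt Q$ belongs to $H^m(Q)$. By (3.3), every $u\in\mathcal S_k$ has $\|u-f\|^2\ge Qe^{-Ck^2L(k)}$. Together with the unrestricted minimax lower bound, this gives the first inequality.

For the second, apply Theorem 2 with $m_0=m$. If $k<k_0$, the zero estimator suffices. Otherwise take $1/h=\lceil n^{1/(2m+d)}\rceil$. The projection estimator on $S(\Phi,X_h)$ has risk $\min_u\|f-u\|^2+h^{-d}/n$, and (3.4) gives the bound. Parts 1 and 2 follow by comparing $k^2L(k)$ and $k^2\sqrt{L(k)}$ with $\log n$. ∎

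**Proof of Theorem 4.** We use the usual argument for $C_p$. Let $b_j$ be the squared distance from $f$ to the $j$th space. The loss of $\hat f_j$ is $l_j=b_j+\chi_j/n$, where $\chi_j$ is chi-squared with $N_j$ degrees of freedom. Adding to (4.1) the quantity $\|f\|^2+2n^{-1/2}\int f\,dW$, which does not depend on $j$, gives

$$T_j=b_j+2\sqrt{b_j/n}\;\zeta_j+\frac{2N_j-\chi_j}{n},$$

where $\zeta_j$ is standard normal. Hence $ET_j=b_j+N_j/n$. Since $2\sqrt{b_j/n}\,|\zeta_j|\le b_j/2+2\zeta_j^2/n$,

$$\frac{l_j}2\le T_j+\frac{\Delta_j}n,\qquad \Delta_j=\Big(2\zeta_j^2-\frac{N_j}4\Big)_++\frac32\Big(\chi_j-\frac{7N_j}6\Big)_+.$$

Chernoff's bound gives $E\Delta_j\le Ce^{-cN_j}$, so $\sum_jE\Delta_j\le C$. As $T_{j^*}\le T_j$ for every $j$,

$$El_{j^*}\le2\min_j\Big(b_j+\frac{N_j}n\Big)+\frac Cn.$$

By (3.4) and the choice of $k_n$, we have $b_j\le CQ(2^{-2jm}+n^{-2})$ on $H^m(Q)$. Taking $2^j\le n^{1/(2m+d)}<2^{j+1}$ gives the upper bound. The lower bound is the unrestricted minimax bound. ∎
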